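# How Many Layers Does Model-Parallel ADMM Train? A Cube-Root Law for Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel deep learning Alternating Direction Method of Multipliers (pdADMM) updates all layers of a neural network simultaneously. It was proposed as a remedy for the sequential cost of backpropagation and for gradient vanishing. However, a layer that is updated is not necessarily trained. In this paper, we ask how many layers have actually moved after $k$ iterations. For wide ReLU networks of depth $L$ at He initialization, with a fixed data set and the squared loss, we prove that the answer is $\min(k^{1/3},\sqrt L)$ up to logarithmic factors. Thus the labels penetrate the network more slowly than by diffusion, and then stop penetrating. The algorithm converges to zero training loss, while every layer in the lower half moves by at most $e^{-c\sqrt L}$ during the entire run. This happens at an initialization where backpropagation has no gradient vanishing. The upper bound holds for every nonnegative convex loss, including cross-entropy, up to a factor $\log(kL)$.

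## I. Introduction

Backpropagation treats the layers of a network one after another, and its error signal can fade on the way. Training methods based on the Alternating Direction Method of Multipliers (ADMM) were introduced to remove these limitations [2], [3]. In the pdADMM of Wang, Chai, Cheng and Zhao [1], each layer has its own worker and all workers act at once. Those authors report a speedup per iteration that is linear in the number of layers, and they argue that the splitting avoids gradient vanishing.

Both benefits presuppose that the workers have something to do. The labels enter only at the last layer, and a worker hears about them only through its neighbors. Convergence theorems do not settle the matter, because an algorithm can converge while most layers keep their initial weights. We therefore ask: *after $k$ iterations, how many layers has pdADMM trained?*

We answer this question for the nonlinear algorithm with all six of its updates, on wide ReLU networks. Write
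$$\ell_k=\min(k^{1/3},\sqrt L).$$
Our contributions are as follows.

- We prove that, for every nonnegative convex loss, the layer at distance $d$ from the output moves by at most $Ck^3e^{-cd/\ell_k}$ in $k$ iterations. Reaching distance $d$ thus takes at least $d^3$ parallel iterations, up to logarithms. Backpropagation takes $d$ layer steps.
- For the squared loss, we prove that pdADMM fits the data exactly but trains only $O(\sqrt L\log L)$ layers, however long it runs.
- We prove a matching lower bound for the squared loss, so both exponents, $1/3$ and $1/2$, are exact.

Section II reviews related work. Section III describes the algorithm and its linearization. Section IV gives the results, and Section V concludes. The longer proofs are in the Appendix.

## II. Related Work

**ADMM for deep learning.** Taylor et al. [2] and Wang et al. [3] trained networks by ADMM. Convergence has been studied for pdADMM [1], for its graph variant [4], for smooth activations [5] and for residual networks [6]. These analyses do not describe how the change of weights is distributed over the layers. A loss of accuracy with depth was observed experimentally in [7].

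**Signal propagation in local learning.** The closest work concerns predictive coding, which minimizes a similar quadratic penalty. Goemaere et al. [8] showed that the first signal to arrive at a layer is exponentially small in its distance from the output. They warned that early termination can leave layers untrained. Innocenti et al. [9] studied the growth of the condition number with depth. Seely and Gould [10] contrasted diffusive and ballistic propagation, through experiments on residual networks and a linear wavefront calculation. Forasassi et al. [11] bounded the condition number by $O(L^2)$ after reweighting the layers.

The general tool for such questions is the decay bound for inverses of banded matrices [12], which gives the diffusive length $\sqrt k$ at condition number $k$. We show that the true length for pdADMM has a smaller exponent, and that the obstruction persists when training runs to convergence. We know of no earlier proof of either fact.

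**Wide networks and random matrices.** We use known facts about He initialization [13], its correlation map [14], [15] and its Jacobian moments [16]. Linearization at large width follows the idea of [17], [18], and the Gaussian conditioning is as in [19]. Lemma 3 is an instance of the matrix Dyson equation [20]. Holomorphic families of sectorial forms [21] and harmonic measure [22] are classical. The main new ingredient is the decay estimate of Lemma 4.

## III. The pdADMM Algorithm and Its Linearization

### A. Background

| Notation | Description |
|---|---|
| $L,\ n,\ N$ | Number of layers, hidden width, number of samples |
| $W_l,\ b_l$ | Weights and intercept of layer $l$ |
| $p_l,\ z_l,\ q_l$ | Input, pre-activation and output of layer $l$, one column per sample |
| $u_l$ | Dual variable |
| $f,\ R$ | ReLU and risk function |
| $\mathbf 1$ | All-ones vector of length $N$ |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_{\rm op}$ | Frobenius and operator norms |

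Put $e_l=z_l-W_lp_l-b_l\mathbf 1^T$. The data matrix $p_1$ is fixed. The pdADMM addresses the following relaxation of network training [1].

**Problem 1.**
$$\min\ R(z_L;y)+\frac\nu2\sum_{l=1}^L\|e_l\|^2+\frac\nu2\sum_{l=1}^{L-1}\|q_l-f(z_l)\|^2\qquad\text{s.t. }p_{l+1}=q_l .$$

**Algorithm 1 (pdADMM).** Each iteration performs the following steps. Each step is parallel over $l$ and uses the latest values of all variables.

1. $p_l\leftarrow p_l-\big(u_{l-1}+\rho(p_l-q_{l-1})-\nu W_l^Te_l\big)/(\nu\tau)$ for $l\ge2$.
2. $W_l\leftarrow W_l+e_lp_l^T/(\theta\|p_l^0\|^2)$.
3. $b_l\leftarrow b_l+e_l\mathbf 1/N$.
4. $z_l\leftarrow\arg\min_z\|z-W_lp_l-b_l\mathbf 1^T\|^2+\|q_l-f(z)\|^2+\|z-z_l\|^2$ for $l<L$, and $z_L\leftarrow\arg\min_zR(z;y)+\frac\nu2\|z-W_Lp_L-b_L\mathbf 1^T\|^2$.
5. $q_l\leftarrow(\rho p_{l+1}+u_l+\nu f(z_l))/(\rho+\nu)$.
6. $u_l\leftarrow u_l+\rho(p_{l+1}-q_l)$.

This is the algorithm of [1] for a full batch with a shared intercept. Its step parameters are held at the values $\nu\tau$ and $\nu\theta\|p_l^0\|^2$.

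**Assumption 1.**

- The $N\ge2$ columns of $p_1$ are unit vectors, and no two are collinear. The output dimension is fixed, and $R$ is finite, convex and nonnegative.
- The parameters satisfy $\gamma:=\rho/\nu>4$, $\tau\ge\gamma+9$ and $\theta>1$.
- The initial weights are independent, with law $\mathcal N(0,1)$ in $W_1^0$ and $\mathcal N(0,2/n)$ in $W_l^0$ for $l\ge2$. We take $b^0=0$ and $u^0=0$, and obtain $p^0,z^0,q^0$ from a forward pass.

The condition on $\rho$ is the one required for ReLU by the theorems of [1]. The conditions on $\tau$ and $\theta$ ensure the majorization inequalities required there.

### B. The Linear System

As $n\to\infty$, the rows of $z_l^0$ have limiting law $\mathcal N(0,\Sigma_l)$ for a correlation matrix $\Sigma_l$ (Lemma 6). Put $G_l=\Sigma_l/(\theta N)$, so that $G_l\preceq I$.

The *mask* of a neuron is the diagonal $N\times N$ zero-one matrix $D$ that records the samples on which it is initially active. We write $\mathbb E_l$ for the average over the limiting law of masks in layer $l$. The operator $D_l$ applies each neuron's mask to its row.

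We describe a run by
$$X_l=p_{l+1}-p_{l+1}^0,\quad Z_l=z_l-z_l^0,\quad\beta_l=b_l,\quad v_l=u_l/\nu,\quad U_l^k=\sum_{j<k}\tilde e_l^{\,j}G_l^{1/2},$$
where $\tilde e_l^{\,j}$ is the residual used in step 2 of iteration $j$.

In the linear system, $W_l$ means $W_l^0$, and we set $H_1=0$,
$$H_l=W_lX_{l-1},\qquad e_l=Z_l-H_l-U_lG_l^{1/2}-\beta_l\mathbf 1^T,\qquad r_l=X_l-D_lZ_l .$$
Let $\Delta$ denote the change from iteration $k$ to $k+1$. For $1\le l\le L-1$ the system is
$$\begin{aligned}
\tau\Delta X_l&=W_{l+1}^Te_{l+1}^k-v_l^k-\gamma(r_l^k-v_l^k),\\
\Delta U_l&=(e_l^k-\Delta H_l)G_l^{1/2},\\
N\Delta\beta_l&=(e_l^k-\Delta H_l-\Delta U_lG_l^{1/2})\mathbf 1,\\
(I+D_l)\Delta Z_l&=D_lv_l^k-e_l^{k+1},\\
(1+\gamma)v_l^{k+1}&=v_l^k+\gamma r_l^{k+1}.
\end{aligned}\tag{1}$$

We treat $g^k=W_L^Te_L^k$ as an external input, which is why the loss will not matter. For the state $Y=(X,U,\beta,Z,v)$, system (1) reads $Y^{k+1}=\mathcal MY^k+\mathcal Ig^k$. The *impulse response* $\Theta_l^k$ maps $g$ to the components $(X_l,U_l,\beta_l,Z_l)$ of $\mathcal M^{k-1}\mathcal Ig$.

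## IV. Depth Analysis

**Definition 1 (Trained Depth).** The movement of layer $l$ is
$$\mu_l^k=\|p_l^0\|\,\|W_l^k-W_l^0\|+\|b_l^k\|.$$
For $k\le\infty$, the trained depth $d_k$ is the largest $d$ such that $\mu_{L-d}^j\ge L^{-2}$ for some $j\le k$. It is $0$ if there is no such $d$.

This normalization treats all layers alike. At He initialization, the backpropagated derivative of each output has norm $1+o(1)$ at every hidden layer, so its derivative with respect to $W_l$ has norm of order $\|p_l^0\|$.

Fix $\varepsilon\in(0,1)$. Constants $c,C>0$ may depend on the data, on $R,\nu,\rho,\tau,\theta$ and on $\varepsilon$, but never on $n,L,k,d$. We assume $L\ge C$. A statement about given $L$ and $k$ holds *for wide networks* if it has probability at least $1-\varepsilon$ for all sufficiently large $n$. The symbols $O_P$ and $o_P$ refer to $n\to\infty$.

Steps 5 and 6 preserve the identity $v_l=q_l-f(z_l)$. With $r_l=p_{l+1}-f(z_l)$, the augmented Lagrangian divided by $\nu$ therefore equals
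$$V=\frac R\nu+\frac12\sum_l\big(\|e_l\|^2+\|r_l\|^2+(\gamma-1)\|r_l-v_l\|^2\big)\ge0.\tag2$$
The first lemma is Lemma 1 of [1], adapted to this setting.

**Lemma 1 (Descent).** *Let $s_k^2$ be the sum over all layers of*
$$\|\Delta p_l\|^2+\|p_l^0\|^2\|\Delta W_l\|^2+\|\Delta b_l\|^2+\|\Delta z_l\|^2+\|\Delta q_l\|^2+\|\Delta v_l\|^2 .$$
*If $\|W_l^k\|_{\rm op}\le3$ and $\|p_l^{k+1}\|^2\le\theta\|p_l^0\|^2$ for all $l\ge2$, then $V^k-V^{k+1}\ge cs_k^2$. Likewise, if $\|W_l\|_{\rm op}\le3$ in (1) and $V$ is taken without $R$ and $e_L$, then every state satisfies $V(Y)-V(\mathcal MY)\ge c\|\mathcal MY-Y\|^2$.*

The second lemma justifies the linear system.

**Lemma 2 (Linearization).** *Fix $k$. With probability tending to one, the hypotheses of Lemma 1 hold up to iteration $k$. The variables of the run differ by $o_P(1)$ from the solution of (1) with $Y^0=0$ and input $g^j=(W_L^0)^Te_L^j$. Moreover,*
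$$\theta\|p_l^0\|^2\|W_l^k-W_l^0\|^2=\|U_l^k\|^2+o_P(1).$$
*The linear formulas for $e_l$, $\Delta U_l$ and $\Delta\beta_l$ also hold at $l=L$, up to $o_P(1)$.*

We will reduce (1) to the following static problem.

**Definition 2 (Chain).** A chain has layers $1,\dots,L-1$ of $n$ neurons. Each neuron has one of finitely many types, whose frequencies converge as $n\to\infty$; averages over types are again written $\mathbb E_l$. Each layer and type carries a positive definite Hermitian form $Q(h,x)$ on $\mathbb C^N\times\mathbb C^N$, with matrix $\mathsf Q$. The matrices $W_l$ have independent $\mathcal N(0,2/n)$ entries and are independent of the types.

The energy of $(X_1,\dots,X_{L-1})$ is the sum of $Q(h,x)$ over the rows of all $(H_l,X_l)$, where $H_1=0$ and $H_l=W_lX_{l-1}$. We denote by $\Gamma_l$ the $(l,L-1)$ block of the inverse of the energy operator.

Given $A,B\succeq0$, consider at one neuron the equations
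$$h=\hat h+BE,\qquad \mathsf Q\binom hx=\binom{-E}{\hat g-Ax}.\tag3$$
We show in the Appendix that their solution has the form $E=-\Phi\hat h+T\hat g$ and $x=T^*\hat h+\Psi\hat g$, with $\Phi,\Psi\succ0$.

**Lemma 3 (Dyson Equations).** *Every sequence of widths has a subsequence along which*
$$\tfrac2n\mathbb E\|\Gamma_l\|^2\to\operatorname{tr}\mathcal X_l,\qquad \tfrac2n\operatorname{tr}\Gamma_{L-1}\to\operatorname{tr}B_{L-1}\ \text{ in probability},$$
*for positive semidefinite $N\times N$ matrices that satisfy*
$$A_l=2\mathbb E_l\Phi,\qquad B_l=2\mathbb E_l\Psi,\tag4$$
$$\mathcal E_l=2\mathbb E_l[\Phi\mathcal X_{l-1}\Phi+T\mathcal E_{l+1}T^*],\qquad \mathcal X_l=2\mathbb E_l[T^*\mathcal X_{l-1}T+\Psi\mathcal E_{l+1}\Psi].\tag5$$
*Here $\Phi,T,\Psi$ in layer $l$ are computed with $A=A_{l+1}$ and $B=B_{l-1}$. The boundary values are $B_0=\mathcal X_0=A_L=0$ and $\mathcal E_L=I$.*

Both exponents originate in the next lemma.

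**Lemma 4 (Decay Along a Chain).** *Let the types be the masks $D$, with their limiting laws, and let $0<m\le1$. Suppose that, for constants $c_0>0$ and $C_0\ge1$:*

- *(Q1) $Q(h,x)\ge c_0(|h|^2+|x|^2)$.*
- *(Q2) $Q(h,x)\le C_0\big(|h|^2+|\beta|^2+|x-D(h+\beta\mathbf 1)|^2/m\big)$ for every $\beta\in\mathbb C$.*
- *(Q3) $Q(h,x)=Q(h,0)+Q(0,x)$ when $D=0$.*

*Then, with constants independent of $m$,*
$$\sum_{l\le L-d}\operatorname{tr}\mathcal X_l\le C\exp\Big(-\frac{cd}{\min(m^{-1/3},\sqrt L)}\Big).$$

The pdADMM updates its blocks in sequence, so its equations are not Hermitian. Analytic continuation bridges this gap.

**Lemma 5 (Impulse Response).** *There is an event $\mathcal G$, independent of $W_L^0$ and of probability tending to one, such that*
$$\limsup_{n\to\infty}\tfrac1n\mathbb E\big[1_{\mathcal G}\|\Theta_{L-d}^k\|^2\big]\le Ck^3e^{-cd/\ell_k}.$$

The upper bound now follows from Lemmas 2 and 5.

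**Theorem 1 (Cube-Root Propagation).** *Let Assumption 1 hold and let $k\ge1$. For wide networks,*
$$\max_{j\le k}\mu_{L-d}^j\le Ck^3e^{-cd/\ell_k}\qquad(1\le d\le L-1).$$
*In particular, $d_k\le C\ell_k\log(kL)$.*

*Proof.* The entries of $z_L^0$ are asymptotically standard normal, so $V^0\le C$ with probability at least $1-\varepsilon/3$. Lemma 1 and (2) then give $\|e_L^j\|\le C$ for $j\le k$. Hence each input $g^j$ is a combination, with bounded coefficients, of finitely many matrices $g$ that have a row of $W_L^0$ as their only nonzero column.

For such a matrix, averaging over $W_L^0$ gives $\mathbb E\|\Theta g\|^2\le\frac2n\|\Theta\|^2$. By Lemma 5 and Markov's inequality, with probability at least $1-\varepsilon/3$ all these matrices satisfy
$$\sum_{j\le k}\sum_de^{cd/(2\ell_k)}\|\Theta_{L-d}^jg\|^2\le Ck^4\ell_k\le Ck^5 .$$
The solution of (1) at time $j$ is $\sum_{i<j}\Theta^{j-i}g^i$. By Cauchy–Schwarz, its component in layer $L-d$ has norm at most $Ck^3e^{-cd/(4\ell_k)}$. Lemma 2 transfers this bound to $\mu_{L-d}^j$. ∎

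For the squared loss, the bound holds for the entire run.

**Theorem 2 (Exact Fit with Untrained Layers).** *Let Assumption 1 hold, with one output and $R=\frac12\|z_L-y\|^2$. For wide networks, $(W^k,b^k)$ converges to a network whose forward pass outputs $y$, and*
$$\sup_k\mu_{L-d}^k\le CL^9e^{-cd/\sqrt L}\qquad(1\le d\le L-1).$$

*Proof.* Consider the iterations during which $\sum_js_j\le L^3$. For large $n$, the hypotheses of Lemma 1 hold during these iterations, because $\|p_l^0\|^2$ is of order $n$ for $l\ge2$. By Lemma 6, we also have $p_l^Tp_l/\|p_l^0\|^2\succeq cL^{-2}I$ for $l\ge2$.

We bound each term of $V^{k+1}$ by changes made in the two adjacent iterations.

- Step 2 gives $\|e_l^{k+1}\|\le CL\|p_l^0\|\|\Delta W_l\|+3\|\Delta p_l\|$ for $l\ge2$.
- Step 6 gives $r_l^{k+1}-v_l^{k+1}=(v_l^{k+1}-v_l^k)/\gamma$.
- Step 1 expresses $v_l^{k+1}$ through $e_{l+1}^{k+1}$, $r_l^{k+1}-v_l^{k+1}$ and $\Delta p_{l+1}$.
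- Optimality in step 4 gives $\|e_1^{k+1}+z_1^{k+1}-z_1^k\|\le\|v_1^{k+1}-(q_1^{k+1}-q_1^k)\|$ and $z_L^{k+1}-y=-\nu e_L^{k+1}$.

Consequently,
$$V^{k+2}\le V^{k+1}\le CL^2(s_k^2+s_{k+1}^2)\le CL^2(V^k-V^{k+2}),$$
and therefore
$$V^k+s_k\le Ce^{-ck/L^2},\qquad\sum_ks_k\le CL^2.\tag6$$
For large $L$, the threshold $L^3$ is never reached, so (6) holds for all $k$.

The iterates thus converge to a point with $V=0$. There all residuals vanish and $z_L=y$. The movement after iteration $L^3$ is at most $CL^2e^{-cL}$, and Theorem 1 with $k=L^3$ bounds the rest. ∎

Our last theorem shows that both exponents are exact. Its proof closes the Appendix.

**Theorem 3 (Trained Depth).** *In the setting of Theorem 2, suppose that the labels are not all equal. For each $k\in\{1,2,\dots,\infty\}$, wide networks satisfy*
$$\Big\lfloor\frac{c\,\min(k^{1/3},\sqrt L)}{\sqrt{\log L}}\Big\rfloor\ \le\ d_k\ \le\ C\min(k^{1/3},\sqrt L)\,\log L .$$

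## V. Conclusion

On wide ReLU networks with the squared loss, pdADMM trains $\min(k^{1/3},\sqrt L)$ layers in $k$ iterations, up to logarithms. Although all $L$ workers compute in every iteration, the fraction whose weights ever change appreciably tends to zero. Layerwise splitting can thus create a vanishing signal where backpropagation has none.

The results take $n\to\infty$ first and keep the data fixed, so they are not numerical predictions for the experiments in [1]. They also do not cover adaptive step sizes, the choice $\rho=\nu$ made in those experiments, or the strategy of adding layers gradually.

## Appendix

### Preliminary Results

**Lemma 6 (Initialization).**

*(a) With probability tending to one, $\|W_l^0\|_{\rm op}\le2.9$ for $l\ge2$. For $l<L$, the empirical law of the rows of $z_l^0$ converges in probability to $\mathcal N(0,\Sigma_l)$, together with its second moments. Each row of $z_L^0$ converges in law to $\mathcal N(0,\Sigma_L)$. Also, $(p_l^0)^Tp_l^0/(\theta\|p_l^0\|^2)\to G_l$.*

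*(b) We have $\mathbb E_lD=I/2$. A mask is* mixed*, meaning $D\notin\{0,I\}$, with probability $\sigma_l\le C/l$. The masks $0$ and $I$ each have probability $(1-\sigma_l)/2$. Moreover,*
$$\mathbb E_l[D\mathbf 1\mathbf 1^TD]\succeq\frac clI,\qquad \Sigma_l\succeq\frac c{l^2}I\ \ (l\ge2),\qquad\eta^T\Sigma_l\eta\le\frac C{l^2}|\eta|^2\ \ (\eta\perp\mathbf 1).$$

*(c) For $2\le l<L$, there are independent Gaussian matrices $\tilde W_l$, distributed as $W_l^0$ and independent of the masks, such that $W_l^0-\tilde W_l$ has rank at most $N$.*

*Proof.* Part (a) follows from the law of large numbers, applied layer by layer, and from the limit $2\sqrt2$ of the operator norm of a square matrix with this Gaussian law.

For (b), we have $\Sigma_1=p_1^Tp_1$. Write an off-diagonal entry of $\Sigma_l$ as $\cos\vartheta_l$. By [14],
$$\pi\cos\vartheta_{l+1}=\sin\vartheta_l+(\pi-\vartheta_l)\cos\vartheta_l .$$
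The angles stay in $(0,\pi)$ and decrease to zero, with $\vartheta_{l+1}=\vartheta_l-\vartheta_l^2/(3\pi)+O(\vartheta_l^3)$. Hence $l\vartheta_l\to3\pi$, as in [15]. Two samples have different signs with probability $\vartheta_l/\pi$, which bounds $\sigma_l$. Furthermore,
$$2\mathbb E_l[D\mathbf 1\mathbf 1^TD]=\big(1-\tfrac3l\big)\mathbf 1\mathbf 1^T+\tfrac3lI+o(l^{-1}),\qquad\Sigma_l=\big(1-\tfrac{9\pi^2}{2l^2}\big)\mathbf 1\mathbf 1^T+\tfrac{9\pi^2}{2l^2}I+o(l^{-2}).$$
This proves (b) for large $l$. For bounded $l$, these matrices are Gram matrices of step functions and, when $l\ge2$, of ReLU functions. The functions are singular on distinct hyperplanes, so they are linearly independent.

For (c), let $\Pi_l$ project onto the columns of $p_l^0$, and let $W_l'$ be an independent copy of $W_l^0$. Take $\tilde W_l=W_l^0(I-\Pi_l)+W_l'\Pi_l$. The forward pass reveals only $W_l^0\Pi_l$, so conditionally on it these matrices have the required law. ∎

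We next transform (1) in time. If $(1+\lambda)Y=\mathcal MY+\mathcal Ig$, then $v_l=\varphi r_l$ and
$$\begin{aligned}
\tau\lambda X_l+\psi r_l&=W_{l+1}^Te_{l+1}, &\lambda U_l&=(e_l-\lambda H_l)G_l^{1/2},\\
(1+\lambda)e_l+\lambda(I+D_l)Z_l&=\varphi D_lr_l, &\lambda N\beta_l&=(e_l-\lambda H_l-\lambda U_lG_l^{1/2})\mathbf 1 .
\end{aligned}\tag7$$
Here $W_L^Te_L$ stands for $g$, and
$$\varphi=\frac{\gamma(1+\lambda)}{\gamma+(1+\gamma)\lambda},\qquad\psi=\frac{\gamma(1+2\lambda)}{\gamma+(1+\gamma)\lambda}.$$
Let $\omega=(h,x,U,\beta,Z)$ collect the rows belonging to one neuron, and let $e,r$ be its residuals. For $m=|\lambda|$, put
$$|\omega|_m^2=|\omega|^2+(|e|^2+|r|^2)/m .$$

**Lemma 7 (Sectorial Form).** *There are $\delta>0$ and $0<\lambda_0\le\sin\delta$ with the following property. Let $\lambda$ lie in $\Lambda=\{0<|\lambda|\le\lambda_0,\ |\arg\lambda|\le\pi/2+\delta\}$. Then (7) is equivalent to*
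$$\sum_{\rm neurons}S(\omega',\omega)=\frac\varsigma m\langle X'_{L-1},g\rangle\quad\text{for all }(X',U',\beta',Z'),$$
*where $|\varsigma|=1$, and $\varsigma=1$ if $\lambda>0$. The sesquilinear form $S$ depends only on $\lambda$, the layer and the mask, and*
$$|S(\omega,\omega)|\le C|\omega|_m^2,\qquad\operatorname{Re}S(\omega,\omega)\ge c|\omega|_m^2+9|x|^2-|h|^2.\tag8$$
*If $D=0$, it does not couple $x$ to the other variables.*

*Proof.* Pair the four equations with the test variables and add them. The contribution of one neuron, at $\omega'=\omega$, is
$$|e|^2+|r|^2+\lambda M+\lambda\langle Z,e\rangle+(\psi-1)\langle x,r\rangle-(\varphi-1)\langle DZ,r\rangle,$$
where
$$M=\tau|x|^2+|U|^2+N|\beta|^2+\langle Z,(I+D)Z\rangle+\langle G^{1/2}U,h\rangle+\langle\beta\mathbf 1,h+G^{1/2}U\rangle .$$
The real part of the last two terms of $M$ equals
$$\tfrac12\big(|h+G^{1/2}U+\beta\mathbf 1|^2-|h|^2-|G^{1/2}U|^2-N|\beta|^2\big).\tag9$$
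Since $G\preceq I$ and $\tau>13$, we get $\operatorname{Re}M\ge\frac12|\omega|^2+9|x|^2-|h|^2$.

Let $\chi$ be the point of $[-\pi/2+\delta,\pi/2-\delta]$ nearest to $\arg\lambda$, and put $\varsigma=e^{-i\chi}$. Define $S$ as $\varsigma/m$ times the form above. We have $\operatorname{Re}\varsigma\ge\sin\delta$, $|\varsigma\lambda/m-1|\le2\delta$ and $\varphi,\psi=1+O(m)$. Hence
$$\operatorname{Re}S\ge\sin\delta\,\frac{|e|^2+|r|^2}m+\operatorname{Re}M-C\delta|\omega|^2-C\sqrt m\,|\omega|_m^2 .$$
Choose $\delta$ small and then $\lambda_0$ small. The other claims can be read off the formula. ∎

When all $\|W_l\|_{\rm op}\le3$, summing (8) over the neurons gives
$$\operatorname{Re}\sum S(\omega,\omega)\ge c\sum|\omega|_m^2+9\|X_{L-1}\|^2.\tag{10}$$

### Proof of Lemma 1

Steps 1 and 2 are gradient steps whose step parameters dominate the curvature. Steps 3 and 5 minimize strongly convex quadratics. Step 4 is proximal for $l<L$ and strongly convex for $l=L$. These five steps lower the augmented Lagrangian, divided by $\nu$, by at least
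$$\tfrac\tau2\|\Delta p\|^2+\tfrac\theta2\sum_l\|p_l^0\|^2\|\Delta W_l\|^2+\tfrac N2\|\Delta b\|^2+\tfrac12\|\Delta z\|^2+\tfrac{1+\gamma}2\|\Delta q\|^2 .$$
Step 6 raises it by $\|\Delta v\|^2/\gamma\le\frac2\gamma(\|\Delta q\|^2+\|\Delta z\|^2)$. Since $\gamma>4$, the first claim follows.

The same argument applies to (1) with $q_l=D_lZ_l+v_l$. There the update of $U_l$ is a unit gradient step with curvature $G_l\preceq I$. ∎

### Proof of Lemma 2

By induction on the iteration, Lemma 1 shows that all residuals and all $s_j$ are $O_P(1)$. Since $\|p_l^0\|^2$ is of order $n$ for $l\ge2$, the hypotheses of that lemma persist, and $\|W_l^k-W_l^0\|=O_P(n^{-1/2})$ for those layers.

For every layer,
$$W_l^k-W_l^0=\sum_{j<k}\tilde e_l^{\,j}(p_l^{j+1})^T/(\theta\|p_l^0\|^2).$$
Lemma 6(a) now gives the norm identity and $(W_l^k-W_l^0)p_l=U_l^kG_l^{1/2}+o_P(1)$. Thus all equations hold up to $o_P(1)$, provided the ReLU can be replaced by its initial mask.

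We justify this replacement by induction. Consider one entry in step 4, with initial value $z^0$. Let $t$ be the largest deviation of the entries of $W_lp_l+b_l\mathbf 1^T$, $q_l$ and $z_l$ from their initial values. Comparing the objective at the minimizer $z$ and at $z^0$ gives $|z-z^0|\le3t$.

If $|z^0|>3t$, the old and new values both have the sign of $z^0$, and the replacement is exact. Otherwise, it causes an error of at most $Ct$. It therefore suffices to show
$$\sum_{\rm entries}t^2\,1\{|z^0|\le3t\}=o_P(1).$$

By the induction hypothesis, up to an array of norm $o_P(1)$, the array $t$ is bounded entrywise by $O_P(1)$ times a finite sum of arrays $|\mathcal Lw|$. Here $w$ is a row of $W_L^0$, and $\mathcal L$ is a linear map of bounded operator norm that is independent of $W_L^0$.

Conditionally on the hidden layers, each entry of $\mathcal Lw$ is Gaussian with variance $O(1/n)$. Hence $\max t=o_P(1)$. Moreover, the squared norm of $\mathcal Lw$ on the entries with $|z^0|\le\epsilon$ has conditional mean $O(\epsilon)+o_P(1)$, by Lemma 6(a). Let $\epsilon\to0$. ∎

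### Proof of Lemma 3

*One neuron.* Rewrite the relation $\mathsf Q(h,x)=(-E,g)$ as $K(E,x)=(-h,g)$. This is possible because the $hh$ block of $\mathsf Q$ is invertible. Then
$$\operatorname{Re}\langle(E,x),K(E,x)\rangle=Q(h,x),$$
so $K$ has positive definite real part. Also, $\operatorname{diag}(-I,I)K$ is Hermitian.

Equations (3) read $(K+\operatorname{diag}(B,A))(E,x)=(-\hat h,\hat g)$. The inverse of this matrix is therefore $\begin{pmatrix}\Phi&T\\-T^*&\Psi\end{pmatrix}$ with $\Phi,\Psi\succ0$.

Write $|x|_A^2=\langle x,Ax\rangle$. A solution of (3) satisfies
$$\operatorname{Re}\big(\langle x,\hat g\rangle-\langle E,\hat h\rangle\big)=Q(h,x)+|E|_B^2+|x|_A^2.\tag{11}$$
With $\hat g=0$ or $\hat h=0$, respectively, it is a stationary point of the following two problems, so
$$\langle\hat h,\Phi\hat h\rangle=\min_{E,x}\ Q(\hat h+BE,x)+|E|_B^2+|x|_A^2,\tag{12}$$
$$\langle\hat g,\Psi\hat g\rangle=\max_{E,x}\ 2\operatorname{Re}\langle\hat g,x\rangle-Q(BE,x)-|E|_B^2-|x|_A^2.\tag{13}$$

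*The whole chain.* Let $\mathbf K$ apply $K$ at every neuron. Let $\mathbf W$ map $(E_l,X_l)_l$ to $(W_lX_{l-1},-W_{l+1}^TE_{l+1})_l$, with zero boundary terms. Since $\mathbf W$ is skew, $\mathbf G=(\mathbf K+\mathbf W)^{-1}$ is bounded uniformly in $n$ and in the weights. Its diagonal $EE$ and $XX$ blocks are positive semidefinite, and its $(X_l,X_{L-1})$ block is $\Gamma_l$. Put $\mathbf C=\mathbf G\Pi\mathbf G^*$, where $\Pi$ projects onto $X_{L-1}$.

Let $\operatorname{tr}_n$ be the normalized trace over neurons. For an operator $\mathbf M$, let $\mathcal S[\mathbf M]$ act at each neuron of layer $l$ as
$$\operatorname{diag}\big(2\operatorname{tr}_n\mathbf M_{X_{l-1}X_{l-1}},\ 2\operatorname{tr}_n\mathbf M_{E_{l+1}E_{l+1}}\big).$$
For deterministic $\mathbf M$, we have $\mathbb E[\mathbf W\mathbf M\mathbf W]=-\mathcal S[\mathbf M]+O(\|\mathbf M\|_{\rm op}/n)$. Gaussian integration by parts thus gives, in operator norm,
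$$\mathbb E[\mathbf W\mathbf G]=\mathbb E[\mathcal S[\mathbf G]\mathbf G]+o(1),\qquad\mathbb E[\mathbf W\mathbf C]=\mathbb E\big[\mathcal S[\mathbf G]\mathbf C-\mathcal S[\mathbf C]\mathbf G^*\big]+o(1).$$

The normalized traces are Lipschitz functions of the weights, so their variances are $O(1/n)$ by the Gaussian Poincaré inequality. Taking expectations in $(\mathbf K+\mathbf W)\mathbf G=I$ and $(\mathbf K+\mathbf W)\mathbf C=\Pi\mathbf G^*$ yields
$$\mathbb E\mathbf G=(\mathbf K+\mathcal S[\mathbb E\mathbf G])^{-1}+o(1),\qquad\mathbb E\mathbf C=\mathbb E\mathbf G\,(\Pi+\mathcal S[\mathbb E\mathbf C])\,\mathbb E\mathbf G^*+o(1).$$
Pass to a subsequence along which $2\operatorname{tr}_n$ of the $E_lE_l$ and $X_lX_l$ blocks converge. Call the limits $A_l,B_l$ for $\mathbb E\mathbf G$, and $\mathcal E_l,\mathcal X_l$ for $\mathbb E\mathbf C$. The last display becomes (4) and (5). ∎

### Proof of Lemma 4

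**Step 1: the length scale.** Put
$$a=C_0+\max_{l\ge2}\|A_l\|_{\rm op},\qquad b=\min_{l\ge1}\lambda_{\min}(B_l)>0.$$
We claim that
$$a\le C\min(m^{-1/3},\sqrt L).\tag{14}$$

In a layer $l\ge2$, use (12) with $h=(I-D)\hat h+tD\hat h$ and $x=Dh$. We have $|E|_B^2\le|h-\hat h|^2/b$. By (Q2), the objective is at most
$$C_0|(I-D)\hat h|^2+\big(at^2+(1-t)^2/b\big)|D\hat h|^2 .$$
Minimizing over $t$ gives
$$\Phi\preceq C_0(I-D)+\frac a{1+ab}D\preceq aI.\tag{15}$$
Since $2\mathbb E_lD=I$, averaging yields $a-C_0\le C_0+a/(1+ab)$. In proving (14), we may assume that $a$ exceeds any given constant. Then
$$a^2b\le4C_0.\tag{16}$$

In layer 1, use (13) with $E=0$ and $x=\beta D\mathbf 1$, and optimize over $\beta$. By Lemma 6(b), this gives $B_1\succeq(c/a)I$. In view of (16), the minimum defining $b$ is attained in a layer $l\ge2$.

In that layer, put $m'=\min(b,m/C_0)$ and use (13) with
$$h=bD\hat g,\qquad x=(b+m')D\hat g+\beta D\mathbf 1 .$$
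Here $|x|^2\le8b^2|D\hat g|^2+2N|\beta|^2$. By (Q2), the objective is at least
$$(b+m'-8ab^2)|D\hat g|^2+2\operatorname{Re}\langle\hat g,\beta D\mathbf 1\rangle-2Na|\beta|^2 .$$
Optimize over $\beta$, average over $D$ and apply Lemma 6(b). This gives $b\ge b+m'-8ab^2+c/(La)$, so by (16),
$$m'+\frac c{La}\le8ab^2\le\frac C{a^3}.$$
The case $m'=b$ would force $8ab\ge1$, which (16) excludes for large $a$. Hence $m'=m/C_0$, and (14) follows.

**Step 2: energy balance.** By (11) and (Q1),
$$\Phi B\Phi+TAT^*+c_0TT^*\preceq\Phi,\qquad T^*BT+\Psi A\Psi+c_0\Psi^2\preceq\Psi.\tag{17}$$
In particular, $B_l\preceq CI$. Define
$$j_l^\downarrow=\operatorname{tr}(B_{l-1}\mathcal E_l),\qquad j_l^\uparrow=\operatorname{tr}(A_{l+1}\mathcal X_l).$$
Equations (4), (5) and (17) give $j_l^\downarrow+j_l^\uparrow+c_0\operatorname{tr}\mathcal X_l\le j_{l+1}^\downarrow+j_{l-1}^\uparrow$. Summing from the first layer, we get
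$$c_0\sum_{i<l}\operatorname{tr}\mathcal X_i\le j_l^\downarrow-j_{l-1}^\uparrow.\tag{18}$$
At $l=L$, this shows $\sum_i\operatorname{tr}\mathcal X_i\le C$.

Now let $l\ge L/2$, so that the mask $0$ has probability at least $1/4$. For this mask, (Q2) and (Q3) give $T=0$ and $|E|\le C_0|h|$. Hence $|\hat h|\le C|h|$ and $Q(h,x)\ge c|\hat h|^2$. Using (11) again, we obtain $A_l\succeq cI$ and, for a constant $c_1>0$,
$$j_l^\downarrow+j_l^\uparrow\le j_{l+1}^\downarrow+j_{l-1}^\uparrow-c_1\operatorname{tr}\mathcal X_{l-1}.\tag{19}$$

**Step 3: two further weights.** For $L/2\le l\le L-1$, put
$$\alpha_l=\|A_l^{-1/2}\mathcal E_lA_l^{-1/2}\|_{\rm op},\qquad t_l=\operatorname{tr}(A_l^{-1}\mathcal E_l)\le N\alpha_l .$$
Let $L/2\le l\le L-2$. By (15), $2\mathbb E_l[\Phi\mathcal X_{l-1}\Phi]\preceq a(\operatorname{tr}\mathcal X_{l-1})A_l$. By (17), $(1+c_0/a)TAT^*\preceq\Phi$. Therefore (5) gives
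$$\alpha_l\le(1-c/a)\alpha_{l+1}+a\operatorname{tr}\mathcal X_{l-1}.\tag{20}$$
We also claim that
$$t_l+j_l^\downarrow\le t_{l+1}+C\alpha_{l+1}/a+Ca\operatorname{tr}\mathcal X_{l-1}.\tag{21}$$
The left side is $\operatorname{tr}((A_l^{-1}+B)\mathcal E_l)$. We insert (5) and treat the terms separately.

- The terms $\Phi\mathcal X_{l-1}\Phi$ contribute at most $(N+1)a\operatorname{tr}\mathcal X_{l-1}$, by (15) and (17).
- For $D=0$, we have $T=0$.
- For a mixed mask, $T\mathcal E_{l+1}T^*\preceq\alpha_{l+1}\Phi\preceq a\alpha_{l+1}I$. Since $A_l^{-1}+B\preceq CI$, these masks contribute at most $Ca\alpha_{l+1}/L$. By (14), this is at most $C\alpha_{l+1}/a$.
- For $D=I$, put $P=\Phi^{1/2}B\Phi^{1/2}$ and $J=\Phi^{-1/2}TA^{1/2}$. By (17), $JJ^*\preceq I-P\preceq(I+P)^{-1}$. Hence $J^*(I+P)J\preceq I$, that is, $T^*(\Phi^{-1}+B)T\preceq A^{-1}$. This mask has weight $1-\sigma_l$ in (4) and (5), and $A_l\succeq(1-\sigma_l)\Phi$. It therefore contributes at most $t_{l+1}$.

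This proves (21).

**Step 4: contraction.** Put $w_l=t_l+C_1\alpha_l$ with $C_1$ large. Then (20) and (21) give
$$w_l+j_l^\downarrow\le(1-c/a)w_{l+1}+C_2a\operatorname{tr}\mathcal X_{l-1}.$$
Multiply this by $\epsilon=c_1/(2C_2a)$ and add it to (19). Define $F_l=(1+\epsilon)j_l^\downarrow+\epsilon w_l$. Since $j_{l-1}^\uparrow\le a\operatorname{tr}\mathcal X_{l-1}$, we obtain
$$F_l+j_l^\uparrow\le\kappa\,(F_{l+1}+j_{l-1}^\uparrow),\qquad\kappa=1-c/a\in(0,1).$$
It follows that $F_l-\kappa j_{l-1}^\uparrow\le\kappa(F_{l+1}-\kappa j_l^\uparrow)$. Together with (18), this gives
$$c_0\sum_{i<l}\operatorname{tr}\mathcal X_i\le F_l-\kappa j_{l-1}^\uparrow\le\kappa^{L-1-l}F_{L-1}\qquad(L/2\le l\le L-1).$$

In the top layer $A=0$, so $\Phi\preceq C_0I$ by (12) and $TT^*\preceq CI$ by (17). Hence $\mathcal E_{L-1}\preceq CI$ and $F_{L-1}\le C$. By (14), the lemma follows for $d\le L/2$. Halving $c$ covers larger $d$. ∎

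### Proof of Lemma 5

Let $\mathcal G$ be the event that $W_l^0$ and $\tilde W_l$ have operator norm at most 3 for $2\le l<L$. On this event, replacing $W_l^0$ by $\tilde W_l$ changes $\Theta_l^k$ by an operator whose rank and norm are bounded in $n$. We may therefore use $\tilde W_l$, and enlarge $\mathcal G$ to the event that these matrices alone have norm at most 3. We condition on the masks and pass to subsequences along which their frequencies converge.

For a random linear map $\mathcal L$, write $[\mathcal L]=(\frac1n\mathbb E\,1_{\mathcal G}\|\mathcal L\|^2)^{1/2}$. This is a Hilbert space norm on maps defined on $\mathcal G$.

**Step 1: continuation from Hermitian forms.** Fix $\lambda\in\Lambda$. For complex $t$, define
$$S_t(\omega)=\operatorname{Re}S(\omega,\omega)+t\operatorname{Im}S(\omega,\omega)+(1+t^2)|h|^2 .$$
At $t=i$, this is $S$. By (8) and (10), there is a constant $\epsilon>0$ such that $\operatorname{Re}\sum S_t\ge c\sum|\omega|_m^2$ on the closed $\epsilon$-neighborhood of the segment $[0,i]$.

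Let $\mathcal L(t)$ map a source $g$ at $X_{L-1}$ to the variables of layer $L-d$ in the solution for the form $\sum S_t$. It is holomorphic on this neighborhood, and $[\mathcal L(t)]\le C$.

For real $|t|\le\epsilon$, the form $S_t$ is Hermitian. By (8), it is comparable to $|\omega|_m^2$ at each neuron, after decreasing $\epsilon$ if necessary. Minimizing it over $(U,\beta,Z)$ produces a form $Q(h,x)$ that satisfies (Q1) and (Q3). The choice $U=0$, $Z=h+\beta\mathbf 1$ verifies (Q2).

The variables of layer $l$ have squared norm at most $(C/m)(\|X_{l-1}\|^2+\|X_l\|^2)$. Lemmas 3 and 4 therefore give, for these real $t$,
$$\limsup_n\,[\mathcal L(t)]\le Cm^{-1/2}\exp\big(-cd/\min(m^{-1/3},\sqrt L)\big).\tag{22}$$

The function $\log[\mathcal L(t)]$ is subharmonic. Remove the slit $[-\epsilon/2,\epsilon/2]$ from the neighborhood. The value at $i$ is at most the average of the boundary values against harmonic measure [22]. The slit has positive harmonic measure, depending only on $\epsilon$. By the reverse Fatou lemma, (22) also holds at $t=i$, with a smaller $c$.

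The solution of (7) is $\varsigma/m$ times the solution at $t=i$. It thus obeys (22) with $m^{-3/2}$ in place of $m^{-1/2}$. By (10), no point of $1+\Lambda$ is an eigenvalue of $\mathcal M$.

**Step 2: the rest of the spectrum.** We have $\|\mathcal M\|_{\rm op}\le C$ and $0\le V(Y)\le C\|Y\|^2$. Suppose that $\mathcal MY=\zeta Y+F$, where $1-c_2\le|\zeta|\le C$ and $|\zeta-1|\ge\lambda_0$. Applying Lemma 1 to real and imaginary parts gives
$$c\|(\zeta-1)Y+F\|^2\le Cc_2\|Y\|^2+C\|F\|(\|Y\|+\|F\|).$$
For a sufficiently small constant $c_2$, this implies $\|Y\|\le C\|F\|$. So the resolvent of $\mathcal M$ is bounded at all such $\zeta$.

**Step 3: return to the time domain.** The region
$$\{|\zeta|\ge1-c_2,\ |\zeta-1|\ge\lambda_0\}\ \cup\ \{\zeta-1\in\Lambda,\ |\zeta-1|\ge\lambda_0/(2k)\}$$
contains no eigenvalue. Integrating along its boundary, which has bounded length, gives
$$\mathcal M^{k-1}\mathcal I=\frac1{2\pi i}\oint\zeta^{k-1}(\zeta-\mathcal M)^{-1}\mathcal I\,d\zeta .$$
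We may take $c_2\le\frac12\lambda_0\sin\delta$. The boundary then has two parts.

On the first part, $\zeta-1\in\Lambda$, $m\ge c/k$ and $|\zeta|\le1+1/k$. By Step 1, it contributes at most $Ck^{3/2}e^{-cd/\ell_k}$ to $\limsup_n[\Theta_{L-d}^k]$.

On the second part, $|\zeta|=1-c_2$. By Step 2, it contributes at most $Ce^{-c_2k}$. This suffices when $d\le k$. When $d>k$, we have $\Theta_{L-d}^k=0$, because $\mathcal M$ couples only adjacent layers. ∎

### Proof of Theorem 3

The upper bound follows from Theorem 1 for $k\le L^3$, and from Theorem 2 for larger $k$.

For the lower bound, monotonicity of $d_k$ lets us assume $k\le L^{3/2}$. Put $m=8(\log L)/k$, so that $m\ge L^{-3/2}$. If $m>\lambda_0$, the asserted bound is zero for small $c$, so assume $m\le\lambda_0$.

Put $d=d_k+2$ and $l_0=L-d$. It suffices to prove
$$d\ge c\min\big(m^{-1/3},\sqrt{L/\log L}\big).\tag{23}$$
We may assume $d\le\sqrt L$ and $md\le1$. Since $d$ takes finitely many values, the limits below hold simultaneously for all of them.

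Replace each variable of the run by its average $m\sum_{j\ge1}(1+m)^{-j}Y^j$. By (6), the variables are bounded by $CL^2$, uniformly in $j$ and $n$. Lemma 2 thus shows that the averages satisfy (7) with $\lambda=m$, up to $o_P(1)$. The equations for $U$ and $\beta$ hold at $l=L$ as well. We omit these errors from now on.

Let $\xi=y-z_L^0$, so that $|\xi|\le C$ with the required probability. The update of $z_L$ gives
$$\xi=H_L+U_LG_L^{1/2}+\beta_L\mathbf 1^T+(1+\nu)e_L.\tag{24}$$
Define
$$\mathcal T=\sum|\omega|_m^2+|U_L|^2+|e_L|^2/m .$$
We will show that $\mathcal T\le Cd^2$, and that this is too little to produce the output change (24) unless $d$ is large.

**Step 1: layer $l_0$ is almost at rest.** Let $l\in\{l_0,l_0+1\}$. By the definition of $d_k$,
$$\|U_l\|\le CL^{-2}+CL^2(1+m)^{-k}\le CL^{-2}.$$
Since $G_l\succeq cL^{-2}I$, equations (7) give $e_l=mH_l+O(m/L)$ and $\beta_l=O(1/L)$. Hence $(1+m)e_l=mZ_l+O(m/L)$. At $l=l_0$, the other two equations become
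$$\varphi D_lr_l=m(2I+D_l)Z_l+O(m/L),\qquad\psi r_l=-m(\tau I-W_{l+1}^TW_{l+1})X_l+O(m/L).$$
Therefore
$$0\le\|r_l\|^2=\langle r_l,X_l\rangle-\langle D_lr_l,Z_l\rangle\le-cm(\|X_l\|^2+\|Z_l\|^2)+\frac{Cm}L(\|X_l\|+\|Z_l\|).$$
We conclude that $\|X_{l_0}\|+\|e_{l_0}\|/m\le C/L$.

**Step 2: an upper bound on $\mathcal T$.** Put $E=e_L/m$. By (10),
$$\langle H_L,E\rangle\ge c\sum|\omega|_m^2+9\|X_{L-1}\|^2 .$$
The equations for $U_L$ and $\beta_L$, together with (9), give
$$\langle U_LG_L^{1/2}+\beta_L\mathbf 1^T,E\rangle\ge\tfrac12|U_L|^2-\tfrac12|H_L|^2 .$$
Pairing (24) with $E$ now yields $\mathcal T\le C|E|$.

To bound $E$, eliminate $r_l$ from (7). With $\kappa=1/(1+2m)$, this gives
$$e_l/m=\kappa D_lW_{l+1}^Te_{l+1}/m+F_l,\qquad\sum_l\|F_l\|^2\le C\mathcal T .$$
Restrict to the column of sample $i$, so that $D_l$ becomes a diagonal $n\times n$ matrix. Put $J_{l_0}=I$ and $J_{l+1}=J_lD_lW_{l+1}^T$. Then $J_L$ is a vector, and
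$$e_{l_0}/m=\kappa^dJ_LE_i+\sum_{l=l_0}^{L-1}\kappa^{l-l_0}J_lF_l.\tag{25}$$

We need the Jacobian moments
$$|J_L|^2\to1,\qquad|J_l^TJ_L|^2\to1+2(l-l_0)\quad(l<L).\tag{26}$$
Both quantities are quadratic forms in the independent Gaussian vector $W_L^0$, so they concentrate on normalized traces. By Lemma 6(c), these traces can be computed with weights independent of the masks.

Put $M_l=J_l^TJ_l$, so that $M_{l+1}=W_{l+1}D_lM_lD_lW_{l+1}^T$. The Wishart moment formulas give, as in [16],
$$\operatorname{tr}_nM_l\to1,\qquad\operatorname{tr}_nM_{l+1}^2=\operatorname{tr}_nM_l^2+2+o_P(1).$$
Finally, $J_l^TJ_L=M_lD_lW_{l+1}^T\cdots D_{L-1}W_L^T$, and each factor $DW^T$ preserves the mean squared norm. This proves (26).

Pair (25) with $J_L$. Since $\kappa^d\ge e^{-2}$, Step 1 and Cauchy–Schwarz give $|E|\le C(1+d\sqrt{\mathcal T})$. Combined with $\mathcal T\le C|E|$, this shows
$$\mathcal T\le Cd^2.\tag{27}$$

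**Step 3: reduction to a scalar chain.** Let $\eta$ be the unit vector along the projection of $y$ onto $\mathbf 1^\perp$. By Lemma 6, $z_L^0\eta$ has limiting variance $O(L^{-2})$. Hence $\xi\eta\ge c$ with the required probability. Multiply (24) by $\eta$ and use $\eta^TG_L\eta\le CL^{-2}\le Cm$ to get
$$c\le|H_L\eta|^2+Cm\mathcal T.\tag{28}$$

Consider the chain with $N=1$ on layers $l_0+1,\dots,L-1$, with forms
$$Q(h,x)=\begin{cases}h^2+x^2+(x-h)^2/m,&D=I,\\ h^2+x^2/m,&D=0,\\ h^2+x^2,&D\text{ mixed}.\end{cases}$$
We evaluate its energy at the vectors $X_l\eta$. For $D=I$ we have $x-h=\eta^T(G_l^{1/2}U+e+r)$, and for $D=0$ we have $x=\eta^Tr$. Setting the input of the lowest layer to zero costs at most a constant factor plus $C\|X_{l_0}\|^2/m\le C$. The energy is therefore at most $C(\mathcal T+1)$.

By Cauchy–Schwarz in the energy inner product, and by (27),
$$|H_L\eta|^2\le Cd^2\,W_L\Gamma_{L-1}W_L^T.\tag{29}$$
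By Lemmas 3 and 6(c), the last factor converges in probability, along subsequences, to the number $B_{L-1}$ of this chain.

**Step 4: the scalar Dyson equations.** Put $b=\max_lB_l$ and $a_l=1+A_l$. Let $\sigma=C/L$ bound the probability of a mixed mask in these layers.

By (13), $\Psi$ is at most $B_{l-1}+m$, $m$ and $1/a_{l+1}$ for the three types, respectively. By (12), $\Phi\ge(1/a_{l+1}+b+m)^{-1}$ when $D=I$. Hence
$$B_l\le B_{l-1}+2m+\frac{2\sigma}{a_{l+1}},\qquad a_l\ge1+\frac{(1-\sigma)a_{l+1}}{1+(b+m)a_{l+1}},$$
with $B_{l_0}=0$ and $a_L=1$.

Put $\bar a=\frac14\min(1/\sigma,(b+m)^{-1/2})$. The last expression is increasing in $a_{l+1}$, and it is at least $a_{l+1}+\frac12$ when $a_{l+1}\le\bar a$. By induction, $a_{L-j}\ge\min(1+j/2,\bar a)$. Summing the first inequality gives
$$b\le2dm+4\sigma\log d+8\sigma d\big(\sigma+\sqrt{b+m}\big).$$
Since $d\le\sqrt L$, this implies $b\le C(dm+(\log L)/L)$ for every subsequential limit.

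Inserting this bound into (27)–(29) yields
$$c\le C\Big(d^3m+\frac{d^2\log L}L\Big),$$
which is (23). ∎
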